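\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\mb}{\mathrm{mb}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Exp}{Exp}

\title{When the Metric Backbone Preserves Community Structure:\\ A Sharp Bound for General Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{metric backbone} of a weighted graph consists of the edges that lie on some shortest path. It is known to preserve communities in stochastic block models with a bounded number of blocks, but the proof depends on that model. We determine how much it can dilute communities without assuming any model for the graph. On every $d$-regular graph with $d\gg\log n$ and iid costs of density one at the origin, the backbone lies, up to $o(n\log n)$ edges, between the subgraphs obtained by thresholding the costs at $(\log d)/d$ and at $(\log n)/d$. No expansion or symmetry is needed, and the theorem extends to irregular graphs. Hence the odds that an edge runs between communities grow by a factor of at most $\log n/\log d$, for all partitions at once, and they are asymptotically unchanged under an explicit condition on the spectrum. The bound is sharp and reveals a resolution limit. Planted communities that send a fraction $\mu$ of their edges outside are preserved if and only if their size is at least $n^{1-\mu-o(1)}$, and if their size is $n^{o(1)}$, almost all backbone edges run between communities. Finally, with exponential costs on any connected weighted graph, $O(\eps^{-2}\log n)$ independent backbones form a $(1\pm\eps)$ spectral sparsifier, with weights computed from the backbones alone.
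\end{abstract}

\section{Introduction}

\emph{Graph sparsification} replaces a network by a subgraph with far fewer edges, on which tasks such as clustering should give the same answer. When the edges carry \emph{costs}, a natural choice is the \emph{metric backbone}, which discards an edge whenever its endpoints are joined by a cheaper path~\cite{simas}. Distances are unchanged by construction. Experiments suggest that communities, centrality ranks and spreading processes survive as well~\cite{correia,pereira}.

For communities this is unexpected. An edge inside a dense group competes with many detours and an edge between two groups competes with few, so the backbone seems to favor the edges that blur the groups. Dreveton, Chucri, Grossglauser and Thiran~\cite{dreveton} showed that this effect is absent from balanced weighted stochastic block models with a fixed number of blocks. In that model, communities have linear size and the vertices of a block are exchangeable. Real networks have neither property. This leaves open whether preservation is a feature of the backbone or of the block model, and how badly it can fail on other graphs.

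We answer these questions by keeping the costs random and letting the graph be general. Our main theorem traps the backbone between two threshold graphs, with thresholds $\theta_-$ and $\theta_+$ that can be read from the adjacency matrix $W$. For a $d$-regular graph with iid costs, they are given by
\[
 \tr e^{\theta_-W}=2n \qquad\text{and}\qquad \theta_+=\frac{\log n}{d}.
\]
A threshold graph is a uniform sample of the edges, so the ratio $\kappa=\theta_+/\theta_-$ bounds the dilution of every partition. We always have $\kappa\le\log n/\log d$, and $\kappa\to1$ when $W$ does not have too many large eigenvalues. The main difficulty is the upper threshold. It amounts to a statement on first-passage percolation: \emph{on any regular graph of large degree, a typical pair of neighbors is asymptotically at least as close as on the complete graph with the same number of vertices}, once costs are scaled by the degree.

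The bound $\kappa$ is attained by planted partitions with many communities. These show that the intuition refuted in~\cite{dreveton} for large communities is correct for small ones, and they locate the transition exactly. We also show that the bias can be removed. With exponential costs, logarithmically many independent backbones determine the Laplacian of any connected weighted graph up to a factor $1\pm\eps$.

Section~\ref{sec:results} states the results and outlines the main proof. Section~\ref{sec:previous} relates them to the literature, and Section~\ref{sec:conclusion} concludes. Complete proofs are in the appendices.

\paragraph{Notations}
We write $1_S$ for the indicator vector of $S\subseteq[n]$, $1_n$ for the all-one vector, $\1\{\cdot\}$ for the indicator of an event, $\odot$ for the entrywise product and $\|\cdot\|$ for the operator norm. Between vectors or matrices, $\le$ is entrywise and $\preceq$ is the positive semidefinite order. The law $\Exp(w)$ has mean $1/w$. Logarithms are natural, and whp means with probability $1-o(1)$ as $n\to\infty$.

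\section{The Metric Backbone of General Graphs}
\label{sec:results}

\subsection{Definitions and Assumptions}

Let $V=[n]$. Each pair $e=\{u,v\}$ of distinct vertices independently receives a cost $c(e)\in(0,\infty]$, and it is an edge if $c(e)<\infty$. The law of the cost is
\[
 H_e(t):=\pr(c(e)\le t)=p_eF_e(\lambda_et),\qquad 0\le t<\infty .
\]
Here $p_e\in[0,1]$ and $\lambda_e>0$ may depend on $n$, and $F_e$ belongs to a fixed finite family of continuous distribution functions with $F(0)=0$ and $F'(0)=1$. The \emph{intensity} of $e$ is $w_e=p_e\lambda_e$. The intensities form a symmetric matrix $W$ with zero diagonal, largest entry $w_{\max}$ and eigenvalues $\sigma_1\ge\dots\ge\sigma_n$. The main case is a \emph{deterministic graph with iid costs}, where $p_e\in\{0,1\}$, $\lambda_e=1$, and $W$ is the adjacency matrix.

Let $C(e)=C(u,v)$ be the least total cost of a path from $u$ to $v$. The edge sets of the \emph{metric backbone} and of the \emph{threshold graph} at level $\theta$ are
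\[
 E^{\mb}=\{e: c(e)=C(e)<\infty\},\qquad E^\theta=\{e:c(e)\le\theta\}.
\]

\begin{assumption}[Degrees]
\label{as:deg}
There are a constant $\Delta\ge1$, a number $\tau=\tau_n>0$ and a vector $\varphi\in[1,\Delta]^n$ such that $W\varphi\ge\tau\varphi$ and $1_n^TW1_n\le\Delta\tau n$.
\end{assumption}

\begin{assumption}[Scaling]
\label{as:scale}
We have $\max_e\lambda_e=o(\tau/\log n)$.
\end{assumption}

For a graph with iid costs, one may take $\varphi=1_n$ and let $\tau$ be the minimum degree. The assumptions then ask that the minimum degree be $\omega(\log n)$ and comparable to the average degree. The maximum degree is unrestricted. Other choices of $\varphi$ may give a larger $\tau$, and in all cases $\tau\le\sigma_1$.

We define two thresholds and the \emph{dilution index} $\kappa$ by
\begin{equation}
\label{eq:theta}
 \tr e^{\theta_-W}=2n,\qquad \theta_+=\frac{\log n}{\tau},\qquad \kappa=\frac{\theta_+}{\theta_-}.
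\end{equation}
The first equation has a unique positive solution, because $t\mapsto\tr e^{tW}$ increases from $n$ to $\infty$ on $[0,\infty)$.

\begin{remark}
Since $\tr W=0$ and $\tr W^j\le\sigma_1^{j-2}\tr W^2\le\sigma_1^{j-1}w_{\max}n$ for $j\ge2$, we have
$e^{t\sigma_1}\le\tr e^{tW}\le n+n(w_{\max}/\sigma_1)e^{t\sigma_1}$. Therefore
\begin{equation}
\label{eq:thetabounds}
 \frac{\log(\sigma_1/w_{\max})}{\sigma_1}\le\theta_-\le\frac{\log(2n)}{\sigma_1}.
\end{equation}
In particular $\kappa\ge1-o(1)$, and $\kappa\le\log n/\log d$ for a $d$-regular graph with iid costs and $\tau=d$.
\end{remark}

\subsection{Cost of Shortest Paths between Neighbors}

Two uniformly chosen vertices of a general graph may be very far apart, or disconnected. The backbone only depends on the distances between neighbors, and these obey a universal bound.

\begin{proposition}
\label{prop:cost}
Let Assumptions~\ref{as:deg} and~\ref{as:scale} hold, and fix $\eps\in(0,1)$. Draw a pair $e$ with probability proportional to $w_e$, independently of the costs. Then whp
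\[
 C(e)\le(1+\eps)\theta_+ .
\]
If $\tau\theta_-\to\infty$, which holds whenever $\sigma_1=O(\tau)$, then also $C(e)\ge(1-\eps)\theta_-$ whp.
\end{proposition}

The lower bound is a first-moment estimate. For the upper bound, the usual method grows a ball around each endpoint and lets the two balls meet at size $\sqrt n$. On a general graph both steps can fail, since a ball may be trapped in a small dense set and two large balls may avoid each other.

We argue by contradiction instead. Call a pair \emph{slow} if it violates the bound with non-negligible probability, and suppose that slow pairs carry a positive fraction of the intensity. We count walks that are forced to cross a slow pair at long, regular intervals. This barely affects their growth rate, and it keeps them away from parts of the graph with no slow pairs. We stop at the first length at which the largest entry of the matrix of expected counts crosses a suitable barrier. Positive semidefiniteness then produces a slow pair whose expected count is comparable to the barrier. All shorter walks are still controlled by the barrier, which bounds the second moment. So this pair is very likely joined by a cheap path, a contradiction. The details are in Appendix~\ref{app:prop}.

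\subsection{Cuts and Communities in the Metric Backbone}
\label{sec:cuts}

For $S,S'\subseteq V$, let $w(S,S')=1_S^TW1_{S'}$. Define $e^{\mb}(S,S')$ and $e^\theta(S,S')$ in the same way from the unweighted adjacency matrices of $E^{\mb}$ and $E^\theta$. Note that $\theta_+w(V,V)=\Theta(n\log n)$.

\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{as:deg} and~\ref{as:scale},
\begin{equation}
\label{eq:sandwich}
 \E\big|E^{\theta_-}\setminus E^{\mb}\big|+\E\big|E^{\mb}\setminus E^{\theta_+}\big|=o(n\log n).
\end{equation}
Moreover, whp, uniformly over all $S,S'\subseteq V$,
\[
 \theta_-\,w(S,S')-o(n\log n)\le e^{\mb}(S,S')\le\theta_+\,w(S,S')+o(n\log n).
\]
\end{theorem}

For a partition $\mathcal P=(S_i)$ of $V$ into any number of parts, the \emph{mixing} and the \emph{modularity} are
\[
 \mu(\mathcal P)=\sum_{i\ne j}\frac{w(S_i,S_j)}{w(V,V)},\qquad
 Q(\mathcal P)=1-\mu(\mathcal P)-\sum_i\Big(\frac{w(S_i,V)}{w(V,V)}\Big)^2 .
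\]
For a graph with iid costs, $\mu(\mathcal P)$ is the fraction of inter-community edges. Replacing $w$ by $e^{\mb}$ defines $\mu^{\mb}$ and $Q^{\mb}$.

\begin{corollary}
\label{cor:dilution}
Let Assumptions~\ref{as:deg} and~\ref{as:scale} hold.
\begin{enumerate}
\item[(i)] If $\kappa=O(1)$, then whp, uniformly over all partitions $\mathcal P$ and with $\mu=\mu(\mathcal P)$,
\[
 \frac{\mu}{\mu+\kappa(1-\mu)}-o(1)\le\mu^{\mb}(\mathcal P)\le\frac{\kappa\mu}{\kappa\mu+1-\mu}+o(1).
\]
\item[(ii)] If $\kappa\to1$, then $\E|E^{\mb}\,\triangle\,E^{\theta_+}|=o(n\log n)$, and whp $\max_{\mathcal P}|Q^{\mb}(\mathcal P)-Q(\mathcal P)|=o(1)$.
\end{enumerate}
\end{corollary}

Both statements are proved in Appendix~\ref{app:main}. In case (ii) the backbone is essentially an independent sample of the edges, and a partition has near-optimal modularity for the backbone if and only if it does for $W$. Here are two such situations.

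\begin{example}
\label{ex:sbm}
By~\eqref{eq:thetabounds}, $\kappa\to1$ if $\tau\sim\sigma_1$ and $w_{\max}\le\tau n^{-1+o(1)}$. This covers every regular graph of degree $n^{1-o(1)}$. It also covers all the block models of~\cite{dreveton}, conditioned on typical block sizes. In their notation, let $\tau_*$ be the Perron eigenvalue of $(\Lambda\odot B)\,\mathrm{diag}(\pi)$, and build $\varphi$ from its eigenvector. Then $\tau\sim\sigma_1\sim n\rho_n\tau_*$, and the backbone keeps a fraction $(1+o(1))\lambda_{ab}\log n/(n\rho_n\tau_*)$ of the edges between blocks $a$ and $b$. This closes the gap between the two bounds of~\cite[Theorem~1]{dreveton}.
\end{example}

\begin{example}
\label{ex:rank}
Fix $\mu\in[0,1)$. Take a $d$-regular graph with $d\gg\log n$ and iid costs. Suppose that $\sigma_2\le(1-\mu)d$ and that $\sigma_{k+1}\le o(d/\log n)$ for some $k\le n^{\mu+o(1)}$. At $t=(1-\eps)\theta_+$ and for large $n$,
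\[
 \tr e^{tW}\le n^{1-\eps}+k\,n^{(1-\mu)(1-\eps)}+(1+o(1))n<2n .
\]
Hence $\kappa\to1$. The graph may thus have polynomially many communities.
\end{example}

\subsection{Metric Backbone of Graphs with Small Communities}
\label{sec:small}

The next theorem shows that both the upper bound of Corollary~\ref{cor:dilution}(i) and the exponent $\mu$ in Example~\ref{ex:rank} describe a real transition.

\begin{theorem}
\label{thm:resolution}
Fix $\mu\in(0,1)$. Let $\mathcal P$ split $V$ into $k\to\infty$ blocks of size $m$, where $\log m/\log n\to\alpha\in[0,1]$, and let $\log n\ll d\le m$. Let all $F_e$ be equal, $\lambda_e=1$, and
\[
 p_{uv}=d\Big(\frac{1-\mu}{m}\,\1\{u,v\text{ are in the same block}\}+\frac{\mu}{n}\Big),
\]
so that $\mu(\mathcal P)\to\mu$. Then whp the backbone has
\[
 \big(\min\{\alpha,1-\mu\}+o(1)\big)\frac{n\log n}{2}\ \text{ edges inside blocks and }\ \big(\mu+o(1)\big)\frac{n\log n}{2}\ \text{ between blocks.}
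\]
With $\tau$ equal to the expected degree, $\kappa\to\max\{1,(1-\mu)/\alpha\}$, and whp
\[
 \mu^{\mb}(\mathcal P)=\frac{\mu}{\mu+\min\{\alpha,1-\mu\}}+o(1)=\frac{\kappa\mu}{\kappa\mu+1-\mu}+o(1).
\]
\end{theorem}

The proof is in Appendix~\ref{app:resolution}. The mixing is preserved exactly when $\alpha\ge1-\mu$. For example, with communities of size $\sqrt n$, a mixing of $1/10$ becomes $1/6$. For $\alpha=0$ the modularity of the planted partition falls from $1-\mu$ to $0$, however small $\mu$ is. This is a statement on edge counts; we do not claim that the blocks become statistically undetectable.

The sampled graph has all degrees $(1+o(1))d$ whp. Conditioning on it, with $d=m$ and $\mu$ small, shows that the factor $\log n/\log d$ cannot be improved for deterministic, asymptotically regular graphs of degree $n^{\alpha+o(1)}$, for any $\alpha\in(0,1)$.

\subsection{Recovering the Laplacian from Several Backbones}
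\label{sec:spectral}

Dilution occurs because edges with distant endpoints are oversampled. Independent repetitions allow us to estimate this bias and remove it. The following theorem needs neither of the two assumptions, and its error is multiplicative, so it also covers very small cuts.

\begin{theorem}
\label{thm:spectral}
Let $(w_e)$ be positive weights on the edges of a connected graph with $n\ge2$ vertices and Laplacian $L$. Draw $r$ independent cost vectors, each with independent entries $c(e)\sim\Exp(w_e)$. Let $E^{\mb}_j$ and $C_j$ be the backbone and the distances of the $j$-th draw, and let $\hat L$ be the Laplacian of the weights
\[
 \hat w_e=\frac{\sum_{j=1}^r\1\{e\in E^{\mb}_j\}}{\sum_{j=1}^rC_j(e)} .
\]
Then $\E|E^{\mb}_j|\le24\,n\log n$. There is an absolute constant $c_0$ such that, if $\eps\in(0,1)$ and $r\ge c_0\eps^{-2}\log n$, then with probability at least $1-1/n$,
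\[
 (1-\eps)L\preceq\hat L\preceq(1+\eps)L .
\]
\end{theorem}

The proof is in Appendix~\ref{app:spectral}. A backbone with its costs determines all distances, so computing $\hat L$ requires no knowledge of the weights $w_e$ or of the deleted edges.

\section{Comparison with Previous Work}
\label{sec:previous}

\subsection{Backbones and Sparsifiers}

The closest work is~\cite{dreveton}, from which we take the question, the condition on the cost distributions, and the idea of comparing the backbone with a threshold graph. Theorem~\ref{thm:main} contains its estimate of the edge densities (Example~\ref{ex:sbm}). That paper also analyzes spectral clustering on a single backbone of a block model, whereas our single-backbone results concern cuts and modularity. The term \emph{resolution limit} is borrowed from a different phenomenon in modularity maximization~\cite{fortunato}. The trace in~\eqref{eq:theta} is a scaled Estrada index~\cite{estrada}, and a similar trade-off between the number of large eigenvalues and small non-expanding sets appears in~\cite{abs}.

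On the complete graph, the backbone has long been known to have $O(n\log n)$ edges~\cite{hassin}. Our size estimates adapt the girth argument for greedy spanners~\cite{althofer}. Spectral sparsifiers can be built by resistance sampling~\cite{ss}, from spanners~\cite{kp,koutis}, or from independent random spanning trees~\cite{ks,kks}. Theorem~\ref{thm:spectral} adds backbones to this list, with a size bound one logarithm above that of~\cite{ss}. Its proof combines the resistance bound of~\cite{lpp} with a matrix martingale, a tool used for adaptive sparsification in~\cite{kpps}.

\subsection{First-Passage Percolation in General Graphs}

Sharp asymptotics for passage times are known on complete graphs~\cite{janson}, on random graphs~\cite{bhh,kk}, and on hypercubes and Cartesian powers~\cite{fp,martinsson}. In particular, the Perron eigenvalue of Example~\ref{ex:sbm} appears in~\cite{kk} for identically distributed costs. Frieze~\cite{frieze} obtains the value $(\log n)/d$ on regular graphs of degree $d=\alpha n$, provided that $\alpha>1/2$ or that random edges are added. For general graphs, \cite{kmv} bounds distances through the extreme cut densities, \cite{lpp} bounds their means from below by effective resistances, and Aldous~\cite{aldous} characterizes when they concentrate, while pointing out the lack of general results. To our knowledge, Proposition~\ref{prop:cost} is the first upper bound with the sharp constant that assumes no density, expansion or symmetry.

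Several of our ingredients are classical. Path counting and the special treatment of the two ends of a path go back at least to~\cite{fp}. Expanding a second moment over the meeting times of two walks is standard for directed polymers~\cite{bolthausen}. The coupling with exponential costs follows~\cite{janson,dreveton}, and the clustering by disjoint balls in Lemma~\ref{lem:tail} is as in~\cite{kmv}. The new step is the extremal choice of a pair and of a length for walks forced through slow pairs.

\section{Conclusion}
\label{sec:conclusion}

With independent costs, the metric backbone preserves communities whenever the graph has few large eigenvalues in the sense of~\eqref{eq:theta}, because it is then essentially a threshold graph. In general it dilutes them by a factor of at most $\kappa$, and small communities attain this factor. Independence of the costs is essential to our proofs. Costs derived from the graph itself, such as Jaccard distances, remain an open case.

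\appendix

\section{Proof of Proposition~\ref{prop:cost}}
\label{app:prop}

Multiplying all costs by $\tau$, we may assume that $\tau=1$. Then all row sums of $W$ are at least $1/\Delta$, and $\sum_ew_e=\Theta(n)$. Moreover $w_e\le\lambda_e=o(1/\log n)$, so for each fixed $A$,
\begin{equation}
\label{eq:linear}
 H_e(t)=(1+o(1))\,w_et\qquad\text{uniformly in $e$ and in $t\le A\log n$.}
\end{equation}

\subsection{Exponential costs}

In this subsection the costs are $\Exp(w_e)$, and are infinite if $w_e=0$. We denote the resulting distances by $C_{\exp}$.

By memorylessness, the ball $\{x:C_{\exp}(u,x)\le t\}$ is a Markov chain in $t$ that jumps from $S$ to $S\cup\{y\}$ at rate $\sum_{x\in S}w_{xy}$; see~\cite[Section~2.1]{aldous}. The same chain has a second description. For each ordered pair $(x,y)$, place \emph{arrows} from $x$ to $y$ at the times of an independent Poisson process of rate $w_{xy}$. Consider the set of vertices reachable from $u$ along arrows with increasing times in $[0,t]$. This set has the same jump rates as the ball, hence
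\begin{equation}
\label{eq:arrows}
 \pr(C_{\exp}(u,v)\le t)=\pr(\text{$v$ is reachable from $u$ along arrows in $[0,t]$}).
\end{equation}

The following lemma is the core of the paper.

\begin{lemma}
\label{lem:core}
For all $\eps\in(0,1)$ and $\Delta\ge1$ there is $\delta>0$ with the following property. Let $W$ be a symmetric nonnegative $n\times n$ matrix with zero diagonal, entries at most $\delta$ and row sums at most $\Delta$. Suppose that $W\varphi\ge\varphi$ for some $\varphi\in[1,\Delta]^n$. Call a pair $e$ \emph{slow} if
\[
 \pr\big(C_{\exp}(e)>(1+\eps)\log n\big)>\eps .
\]
Then $\sum_{e\text{ slow}}w_e\le\eps n$.
\end{lemma}

\begin{proof}
Let $U$ agree with $W$ on slow pairs and vanish elsewhere. Suppose for a contradiction that $1_n^TU1_n\ge\eps n$.

\paragraph{(i) Constants.}
Choose $h>0$ with $h/\log(1+h)<1+\eps/2$. Next choose an integer $q\ge1$ so large that $\beta:=\eps\Delta^{-2}(1+h)^{2q}$ satisfies
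\begin{equation}
\label{eq:rate}
 2qh+3\le(1+\eps/2)\log(\beta/4).
\end{equation}
Set
\[
 b=2q+3,\qquad R=\Delta^3(1+h\Delta)^{2q},\qquad \Gamma=392R^3b^2,\qquad \eta=\frac{\eps}{6\Delta\Gamma^2}.
\]
Choose $M\ge1$ such that $\Delta/(M^2\eta)$ and $\Delta\Gamma/M$ are at most $\eps/3$. All these constants depend only on $\eps$ and $\Delta$. We require $\delta\le\eta/R$. The row sums of $W$ are at least $1/\Delta$, so $n\ge1/(\Delta\delta)$. By decreasing $\delta$, we may therefore assume that $n$ is large in terms of the constants.

The barrier will be $\eta f$, where $f(j)=4^j/(j+1)^2$ for $j\ge0$. The function $f$ is nondecreasing and at least $1$. Splitting the sum at $i=j/2$ gives
\begin{equation}
\label{eq:conv}
 \sum_{i=0}^jf(i)f(j-i)\le 8\cdot\frac{\pi^2}{6}f(j)\le14f(j).
\end{equation}

\paragraph{(ii) Choice of a slow pair and of a length.}
Define the symmetric nonnegative matrices
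\[
 Y=W(I+hW)^q,\qquad B=Y^2=W(I+hW)^{2q}W,\qquad K_j=(UB)^{j-1}U\quad(j\ge1),
\]
and let $a_j$ be the largest entry of $K_j$. Since $Y\varphi\ge(1+h)^q1_n$ and $\varphi^T\varphi\le\Delta^2n$, the Rayleigh quotient at $\varphi$ gives $\|YUY\|\ge\beta$. As $(YUY)^j=YK_jY$ and $\|Y\|^2\le R$, we get
\[
 \beta^j\le R\|K_j\|\le Rna_j .
\]
Hence there is a least even integer $j_*\ge2$ with $a_{j_*}\ge\eta f(j_*)$, and $N:=j_*-1$ satisfies
\begin{equation}
\label{eq:N}
 N\le\frac{\log(Rn)}{\log(\beta/4)}+1 .
\end{equation}
The row sums of $UB$ are at most $R$, so $a_{j+1}\le Ra_j$. Together with $a_1\le\delta$ and the minimality of $j_*$, this yields
\begin{equation}
\label{eq:below}
 a_j\le R\eta f(j)\qquad(1\le j\le N).
\end{equation}

The matrix $K_{j_*}=K_{j_*/2}\,Y^2K_{j_*/2}$ is positive semidefinite, so its largest entry is attained on the diagonal, say at $(u,u)$. Thus
\[
 \sum_v(UB)^N(u,v)\,U(v,u)=a_{j_*}\ge\eta f(N).
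\]
Since $\sum_vU(v,u)\le\Delta$, there is a vertex $v$ such that
\begin{equation}
\label{eq:pair}
 \{u,v\}\text{ is slow}\qquad\text{and}\qquad (UB)^N(u,v)\ge\eta f(N)/\Delta .
\end{equation}

\paragraph{(iii) Counting paths of arrows.}
Write $(UB)^N$ as a product of $\ell=bN$ factors, by repeating $N$ times the sequence
\[
 U,\quad W,\quad \underbrace{I+hW,\ \dots,\ I+hW}_{2q},\quad W .
\]
Call the factors $I+hW$ \emph{lazy}. Assign consecutive time windows to the factors, of length $h$ for lazy factors and of length $1$ for the others. As the only exception, the first and the last of the $\ell$ windows have length $M$.

Let $J_i=I$ if the $i$-th factor is lazy, and $J_i=0$ otherwise. Define the random matrix $A_i$ by letting $(A_i-J_i)(x,y)$ count the arrows from $x$ to $y$ in the $i$-th window. If the factor is $U$, only arrows on slow pairs are counted. All these counts are independent Poisson variables. The mean $P_i=\E A_i$ is the $i$-th factor, multiplied by $M$ if $i\in\{1,\ell\}$. Put
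\[
 Z=(A_1A_2\cdots A_\ell)(u,v),\qquad\text{so that}\qquad \E Z\ge M^2\eta f(N)/\Delta
\]
by~\eqref{eq:pair}. If $Z>0$, then $v$ is reachable from $u$ along arrows before the last window ends. By~\eqref{eq:rate} and~\eqref{eq:N}, the total length of the windows is at most
\[
 (2qh+3)N+2M\le(1+\eps/2)\log n+O(1)\le(1+\eps)\log n .
\]
We will show that $\Var Z\le\eps(\E Z)^2$. Then $\pr(Z=0)\le\eps$ by Chebyshev's inequality, and by~\eqref{eq:arrows} the pair $\{u,v\}$ is not slow, contradicting~\eqref{eq:pair}.

\paragraph{(iv) Expansion of the second moment.}
For an interval $T\subseteq[\ell]$, let $P_T$ and $J_T$ be the ordered products of the $P_i$ and of the $J_i$ over $i\in T$; both equal $I$ if $T$ is empty. Let $\gamma(T)$ be the largest entry of the nonnegative matrix $P_T-J_T$. Since $J_T\in\{0,I\}$ and $(1+x)^2\le1+2x(1+x)$, we have
\begin{equation}
\label{eq:square}
 P_T\odot P_T\le J_T+2\gamma(T)P_T .
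\end{equation}
With $V_i=P_i-J_i$, the variance of the Poisson law gives
\[
 \E[A_i(x,y)A_i(x',y')]=P_i(x,y)P_i(x',y')+\1\{x=x',\,y=y'\}\,V_i(x,y).
\]
Write $\E Z^2$ as a sum over two walks from $u$ to $v$, and expand over the set $\{i_1<\dots<i_s\}$ of windows in which the second term is chosen. The empty set contributes $(\E Z)^2$. For a nonempty set, let $T_0,\dots,T_s$ be the possibly empty intervals into which it cuts $[\ell]$. On each of them the two walks have the same endpoints and are summed independently. Hence
\[
 \Var Z=\sum_{s\ge1}\ \sum_{i_1<\dots<i_s}\Big[(P_{T_0}\odot P_{T_0})\,V_{i_1}\,(P_{T_1}\odot P_{T_1})\cdots V_{i_s}\,(P_{T_s}\odot P_{T_s})\Big](u,v).
\]
Insert~\eqref{eq:square} and expand again. Let $\mathcal T$ be the family of intervals for which the term $2\gamma(T)P_T$ is chosen. As $\gamma(\emptyset)=0$, only families of disjoint nonempty intervals contribute, and $\mathcal T\ne\{[\ell]\}$ because $s\ge1$. For fixed $\mathcal T$, each window outside $\bigcup\mathcal T$ contributes either $V_i$ or $J_i$, and these choices determine $i_1,\dots,i_s$. Summing over all such choices replaces each of these factors by $V_i+J_i=P_i$. Since $(P_1\cdots P_\ell)(u,v)=\E Z$, we conclude that
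\begin{equation}
\label{eq:var}
 \Var Z\le\E Z\sum_{\mathcal T\ne\{[\ell]\}}\ \prod_{T\in\mathcal T}2\gamma(T).
\end{equation}

\paragraph{(v) Summation over families of intervals.}
Let $j(T)\le N$ be the number of factors $U$ in $T$. We claim that
\begin{equation}
\label{eq:gamma}
 \gamma(T)\le M^{|T\cap\{1,\ell\}|}\,R^3\eta f(j(T)).
\end{equation}
The power of $M$ accounts for the two long windows, so it suffices to treat $M=1$. If $j(T)=j\ge1$, then $P_T=XK_jX'$, where $X$ and $X'$ are products of some of the factors of $B$. Their row and column sums are at most $R$, and~\eqref{eq:below} gives the claim. If $j(T)=0$, then $P_T-J_T=\sum_{i\ge1}c_iW^i$ with $c_i\ge0$ and $\sum_ic_i\Delta^i\le R$. The entries of $W^i$ are at most $\delta\Delta^{i-1}$, so $\gamma(T)\le R\delta\le\eta f(0)$.

A family of $r$ intervals splits $[\ell]$ into these intervals and $r+1$ possibly empty gaps. The numbers of factors $U$ in the $2r+1$ pieces sum to $N$. Given these numbers, each of the $2r$ cut points has at most $b$ possible positions. Using $1\le f$ for the gaps, and applying~\eqref{eq:conv} $2r$ times, we obtain
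\[
 \sum_{|\mathcal T|=r}\ \prod_{T\in\mathcal T}2R^3\eta f(j(T))\le(2R^3\eta)^r\,b^{2r}\,14^{2r}f(N)=(\Gamma\eta)^rf(N).
\]
In~\eqref{eq:var}, the empty family contributes $1$. A single interval other than $[\ell]$ contains at most one of the windows $1$ and $\ell$, so it carries at most one factor $M$ in~\eqref{eq:gamma}. Any family carries at most $M^2$. Since $\Gamma\eta\le1/2$,
\[
 \frac{\Var Z}{(\E Z)^2}\le\frac{1+M\Gamma\eta f(N)+2M^2\Gamma^2\eta^2f(N)}{M^2\eta f(N)/\Delta}
 \le\frac{\Delta}{M^2\eta}+\frac{\Delta\Gamma}{M}+2\Delta\Gamma^2\eta\le\eps .\qedhere
\]
\end{proof}

\paragraph{Upper bound.}
Assumption~\ref{as:deg} does not bound the row sums, so we first split vertices. For large $n$, we have $w_{xy}\varphi_y\le1\le\varphi_x$ for all $x,y$. The pairs of positive intensity at $x$ can therefore be divided greedily into groups, each with $\sum w_{xy}\varphi_y\in[\varphi_x,3\varphi_x]$. Replace $x$ by one copy per group, with the same value of $\varphi$. Let each pair $\{x,y\}$ join the copies of $x$ and $y$ whose groups contain it, with the same intensity and cost.

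The new matrix still satisfies $W\varphi\ge\varphi$. Its row sums lie in $[1/\Delta,3\Delta]$, so it has at most $\Delta^2n$ vertices. Paths in the new graph project to walks of equal cost in the old one. Lemma~\ref{lem:core}, with parameters $\eps'$ and $3\Delta$, thus gives for large $n$
\[
 \sum_ew_e\,\pr\big(C_{\exp}(e)>(1+\eps')\log(\Delta^2n)\big)\le\eps'\Delta^2n+\eps'\Delta n .
\]
As $\eps'$ is arbitrary, for every fixed $\eps>0$,
\begin{equation}
\label{eq:upexp}
 \sum_ew_e\,\pr\big(C_{\exp}(e)>(1+\eps)\log n\big)=o(n).
\end{equation}

\paragraph{Lower bound.}
The density of $\Exp(w)$ is at most $w$. A path with $j$ edges therefore has cost at most $t$ with probability at most $(t^j/j!)\prod w_e$. Summing over paths,
\begin{equation}
\label{eq:first}
 \pr(C_{\exp}(u,v)\le t)\le e^{tW}(u,v).
\end{equation}
The function $\psi(t)=\tr e^{tW}$ is convex, with $\psi\ge n$ and $\psi(\theta_-)=2n$. Hence
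\begin{equation}
\label{eq:lowexp}
 \sum_ew_e\,\pr\big(C_{\exp}(e)\le(1-\eps)\theta_-\big)\le\tfrac12\psi'\big((1-\eps)\theta_-\big)\le\frac{n}{2\eps\theta_-}.
\end{equation}

\subsection{General costs}

Fix $\zeta\in(0,1/2]$. By~\eqref{eq:linear} and $w_{\max}\log n\to0$, for large $n$, all $e$ and all $t\le3\log n$,
\[
 1-e^{-w_et/(1+\zeta)}\le H_e(t)\le1-e^{-(1+\zeta)w_et}.
\]
Couple $c(e)$ with an $\Exp(w_e)$ cost by applying both quantile functions to the same uniform variable. If one of the two costs is at most $2\log n$, then the other exceeds it by a factor of at most $1+\zeta$. Summing along paths, for $t\le2\log n$,
\begin{equation}
\label{eq:couple}
 \{C(e)\le t\}\subseteq\{C_{\exp}(e)\le(1+\zeta)t\},\qquad \{C_{\exp}(e)\le t\}\subseteq\{C(e)\le(1+\zeta)t\}.
\end{equation}
We have $\theta_-\le2\log n$ by~\eqref{eq:thetabounds}. So~\eqref{eq:upexp} and~\eqref{eq:lowexp} give, for every fixed $\eps\in(0,1)$ and large $n$,
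\begin{equation}
\label{eq:both}
 \sum_ew_e\,\pr\big(C(e)>(1+\eps)\theta_+\big)=o(n),\qquad
 \sum_ew_e\,\pr\big(C(e)\le(1-\eps)\theta_-\big)\le\frac{n}{\eps\theta_-}.
\end{equation}
Dividing by $\sum_ew_e=\Theta(n)$ proves both bounds of Proposition~\ref{prop:cost}. If $\sigma_1=O(1)$, then $\theta_-\to\infty$ by~\eqref{eq:thetabounds}. \qed

\section{Proofs for Sections~\ref{sec:cuts}, \ref{sec:small} and~\ref{sec:spectral}}

Let $D(e)\in(0,\infty]$ be the least cost of a path that joins the endpoints of $e$ without using $e$. Then $D(e)$ is independent of $c(e)$, and $C(e)=\min\{c(e),D(e)\}$. An edge $e$ is in the backbone if and only if $c(e)\le D(e)$. The passage from distances to edge counts is made by Lemma~\ref{lem:transfer} in Appendix~\ref{app:lemmas}.

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:dilution}}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
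By~\eqref{eq:both}, Lemma~\ref{lem:transfer}(i) applies to the set of all pairs with $\theta=\theta_-$, and Lemma~\ref{lem:transfer}(ii) applies with $\theta=\theta_+$. This gives~\eqref{eq:sandwich}.

Let $\theta\in\{\theta_-,\theta_+\}$. The count $e^\theta(S,S')$ is a sum of independent variables in $[0,2]$. By~\eqref{eq:linear}, its mean is $(1+o(1))\theta w(S,S')=O(n\log n)$. By Bernstein's inequality, it deviates from its mean by $n(\log n)^{2/3}$ with probability $\exp(-\Omega(n(\log n)^{1/3}))$. A union bound over the $4^n$ choices of $(S,S')$ shows that whp
\begin{equation}
\label{eq:cutnorm}
 \max_{S,S'}\big|e^\theta(S,S')-\theta w(S,S')\big|=o(n\log n).
\end{equation}
The second assertion follows from~\eqref{eq:sandwich}, Markov's inequality and~\eqref{eq:cutnorm}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dilution}]
Given $\mathcal P=(S_i)$, let $S$ be the union of a uniformly random subfamily of the parts. Then $\sum_{i\ne j}e^\theta(S_i,S_j)$ is four times the average of $e^\theta(S,V\setminus S)$, and likewise for $w$. So, on the event~\eqref{eq:cutnorm} and uniformly in $\mathcal P$,
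\[
 \sum_{i\ne j}e^\theta(S_i,S_j)=\theta\mu\,w(V,V)+o(n\log n),\qquad
 \sum_ie^\theta(S_i,S_i)=\theta(1-\mu)\,w(V,V)+o(n\log n).
\]
The second identity follows by subtracting the first from $e^\theta(V,V)$. By~\eqref{eq:sandwich}, whp each of the two corresponding sums for the backbone lies between its values at $\theta_-$ and $\theta_+$, up to $o(n\log n)$. If $\kappa=O(1)$, then $\theta_-w(V,V)=\Theta(n\log n)$, and taking ratios gives (i).

If $\kappa\to1$, then $\E|E^{\theta_-}\triangle E^{\theta_+}|=o(n\log n)$ by~\eqref{eq:linear}, which with~\eqref{eq:sandwich} gives the first part of (ii). By (i), $\mu^{\mb}(\mathcal P)=\mu(\mathcal P)+o(1)$ uniformly. Let $\nu(S)=w(S,V)/w(V,V)$, and define $\nu^{\mb}$ similarly. The remaining terms of the two modularities differ by at most
\[
 2\sum_i|\nu(S_i)-\nu^{\mb}(S_i)|\le4\max_S|\nu(S)-\nu^{\mb}(S)|,
\]
which is $o(1)$ whp by Theorem~\ref{thm:main}.
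\end{proof}

\subsection{Proof of Theorem~\ref{thm:resolution}}
\label{app:resolution}

Multiply the costs by $d$. Let $\Pi$ be the orthogonal projection onto the vectors that are constant on blocks, and let $\Pi_0=1_n1_n^T/n$. Then $W=W'-\rho I$, where
\[
 W'=(1-\mu)\Pi+\mu\Pi_0,\qquad \rho=\frac{1-\mu}{m}+\frac\mu n=o\Big(\frac1{\log n}\Big).
\]
Both assumptions hold with $\varphi=1_n$ and $\tau=1-\rho$. Moreover,
\begin{equation}
\label{eq:heat}
 e^{tW}\le e^{tW'}=I+(e^{(1-\mu)t}-1)\Pi+(e^t-e^{(1-\mu)t})\Pi_0 .
\end{equation}
Set $\theta_{\rm in}=\min\{(\log m)/(1-\mu),\log n\}$ and $\theta_{\rm out}=\log n$. We claim that $C(e)/\theta_{\rm in}\to1$ in probability for pairs inside a block, and that $C(e)/\theta_{\rm out}\to1$ for the other pairs.

By~\eqref{eq:first} and~\eqref{eq:heat}, $\pr(C_{\exp}(e)\le t)$ is at most $e^{(1-\mu)t}/m+e^t/n$ in the first case, and at most $e^t/n$ in the second. With~\eqref{eq:couple}, this gives the lower bounds.

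Pairs of the same type have identically distributed distances, and each type carries a positive fraction of the intensity. Proposition~\ref{prop:cost} therefore gives $C(e)\le(1+\eps)\log n$ whp for both types. It also applies to a single block, which has $m\to\infty$ vertices and row sums $1-\mu+o(1)$. This gives $C(e)\le(1+\eps)(\log m)/(1-\mu)$ whp inside a block, and proves the claim.

Now apply both parts of Lemma~\ref{lem:transfer} to each type of pair. Up to $o(n\log n)$ edges in expectation, the backbone agrees with $E^{\theta_{\rm in}}$ inside blocks and with $E^{\theta_{\rm out}}$ between blocks. These two threshold counts are binomial, with means $(1+o(1))(1-\mu)\theta_{\rm in}n/2$ and $(1+o(1))\mu\theta_{\rm out}n/2$. This gives the edge counts and the value of $\mu^{\mb}(\mathcal P)$.

Finally, $\tr e^{tW}=e^{-\rho t}\big(e^t+(k-1)e^{(1-\mu)t}+n-k\big)$. This is $(1+o(1))n$ at $t=(1-\eps)\theta_{\rm in}$ and $\omega(n)$ at $t=(1+\eps)\theta_{\rm in}$. Hence $\theta_-\sim\theta_{\rm in}$, which gives the limit of $\kappa$. \qed

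\subsection{Proof of Theorem~\ref{thm:spectral}}
\label{app:spectral}

We use two published results.
\begin{itemize}
\item \emph{Resistance bound}~\cite{lpp}. With independent $\Exp(w_e)$ costs, $\E C(u,v)$ is at least the effective resistance between $u$ and $v$ for the conductances $w_e$.
\item \emph{Matrix Freedman inequality}~\cite{tropp}. Consider a martingale of symmetric $n\times n$ matrices that starts at $0$ and has increments of norm at most $1$. The probability that, at some step, it has norm at least $t$ while its predictable quadratic variation has norm at most $v$, is at most $2n\exp(-t^2/(2v+2t/3))$.
\end{itemize}

\paragraph{Size.}
Let $g=6\log n$. By concavity of $x\mapsto1-e^{-w_ex}$ and the independence of $c(e)$ and $D(e)$, we have $\pr(c(e)\le D(e))\le2g\,\pr(c(e)<D(e)/(2g))$. Lemma~\ref{lem:girth}, with $s=0$ and singleton classes, gives $\E|E^{\mb}|\le4gn$.

\paragraph{Denominators.}
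Let $m_e=\E C(e)$, let $N_e$ and $T_e$ be the numerator and the denominator of $\hat w_e$, and let $\zeta=\eps/6$. Arrows in disjoint time intervals are independent, so~\eqref{eq:arrows} gives $\pr(C(e)>s+t)\le\pr(C(e)>s)\pr(C(e)>t)$. With Markov's inequality, $\pr(C(e)>2im_e)\le2^{-i}$ for all integers $i\ge1$. By Bernstein's inequality for subexponential variables, the event
\[
 \mathcal G=\{|T_e-rm_e|\le\zeta rm_e\text{ for all edges }e\}
\]
has probability at least $1-n^2e^{-c_1\zeta^2r}$, for an absolute constant $c_1>0$.

\paragraph{A martingale indexed by cost.}
Let $L_e$ be the Laplacian of the single edge $e$ with unit weight. Put $X_e=L^{+/2}L_eL^{+/2}/m_e$, where $L^{+/2}$ is the square root of the pseudoinverse of $L$. The norm of $m_eX_e$ is the effective resistance of $e$, so $0\preceq X_e\preceq I$ by the resistance bound. Also $\sum_ew_em_eX_e=P$, the orthogonal projection onto $1_n^\perp$.

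Fix $0<h\le\min_em_e$. For $i=0,1,2,\dots$ in turn, go through all pairs $(j,e)$ and reveal whether $c_j(e)\in(ih,(i+1)h]$, together with its value if so. The event $\{C_j(e)>ih\}$ depends only on the costs that are at most $ih$, so it is known before step $(i,j,e)$. It also implies $c_j(e)>ih$. By memorylessness, with $q_e=1-e^{-w_eh}$, the matrices
\[
 \1\{C_j(e)>ih\}\,\big(\1\{ih<c_j(e)\le(i+1)h\}-q_e\big)\,X_e
\]
are martingale increments of norm at most $1$. Almost surely only finitely many are nonzero; let $\Xi_h$ be their sum. Since $X_e^2\preceq X_e$ and $q_e\le w_eh$, on $\mathcal G$ the total predictable quadratic variation is at most
\[
 \sum_ew_e(T_e+rh)X_e\preceq3rP .
\]
Freedman's inequality gives $\pr(\|\Xi_h\|\ge\zeta r,\ \mathcal G)\le2ne^{-\zeta^2r/7}$.

The total coefficient of $X_e$ from draw $j$ is $\1\{C_j(e),c_j(e)\text{ lie in the same interval}\}-q_e\lceil C_j(e)/h\rceil$. As $h\to0$, it tends to $\1\{e\in E_j^{\mb}\}-w_eC_j(e)$. Thus $\Xi_h\to\Xi:=\sum_e(N_e-w_eT_e)X_e$ almost surely, and Fatou's lemma gives $\pr(\|\Xi\|>\zeta r,\ \mathcal G)\le2ne^{-\zeta^2r/7}$.

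\paragraph{Conclusion.}
If $c_0$ is large enough, then with probability at least $1-1/n$ both $\mathcal G$ and $\|\Xi\|\le\zeta r$ hold. In that case $(1-2\zeta)P\preceq r^{-1}\sum_eN_eX_e\preceq(1+2\zeta)P$. Since
\[
 L^{+/2}\hat LL^{+/2}=\frac1r\sum_e\frac{rm_e}{T_e}\,N_eX_e ,
\]
we obtain $\frac{1-2\zeta}{1+\zeta}L\preceq\hat L\preceq\frac{1+2\zeta}{1-\zeta}L$, which implies the theorem. \qed

\subsection{Auxiliary Lemmas}
\label{app:lemmas}

Proposition~\ref{prop:cost} allows a small set of exceptional pairs. Their distances could be so large that they supply most of the backbone. The first two lemmas rule this out. Throughout, $n\ge2$ and $g=6\log n$.

\begin{lemma}
\label{lem:girth}
Fix the costs and $s\ge0$. Suppose that $V$ is partitioned into $N$ classes, with $C(x,y)\le s$ whenever $x$ and $y$ are in the same class. Then at most $2N$ edges satisfy $s<c(e)<D(e)/(2g)$.
\end{lemma}

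\begin{proof}
Contract each class to a point. If there were more than $2N$ such edges, the resulting multigraph would have a subgraph of minimum degree at least $3$. It would thus have a cycle, possibly a loop or a double edge, with at most $2\log_2N+2\le g$ edges. Let $e$ be the costliest edge of this cycle. Join the endpoints of $e$ by following the other edges of the cycle, connected by shortest paths between vertices of the same class. These paths cost at most $s<c(e)$, so they avoid $e$. Hence $D(e)\le2g\,c(e)$, a contradiction.
\end{proof}

\begin{lemma}
\label{lem:tail}
Let Assumptions~\ref{as:deg} and~\ref{as:scale} hold with $\tau=1$. There is a constant $c_2$ such that, for every fixed $A>0$ and all large $n$,
\[
 \E\big|\{e\in E^{\mb}:D(e)>A\log n\}\big|\le\frac{c_2}{A}\,n\log n .
\]
\end{lemma}

\begin{proof}
There is a constant $\chi\ge1$ such that, for all $e$ and all $t\in[0,\infty]$,
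\[
 \chi^{-1}p_e\min\{\lambda_et,1\}\le H_e(t)\le\chi\,p_e\min\{\lambda_et,1\},
\]
where $H_e(\infty)=p_e$. Let $s=A/(24\chi^2)$, and take $n$ so large that $2\chi^2s\lambda_e\le1$ for all $e$. If $x>A\log n$, then $y=x/(2g)\ge2\chi^2s$. Consequently $H_e(y)\ge2H_e(s)$ and $H_e(y)\ge H_e(x)/(2g\chi^2)$, which gives
\[
 H_e(x)\le4g\chi^2\big(H_e(y)-H_e(s)\big).
\]
Use this with $x=D(e)$, conditionally on $D(e)$, and sum over $e$. By Lemma~\ref{lem:girth}, the expectation in the statement is at most $8g\chi^2\,\E N$, where $N$ is the least number of classes of diameter at most $s$ that partition $V$.

To bound $N$, take a maximal set of centers at pairwise distances greater than $s/2$. Assigning each vertex to a center within distance $s/2$ gives an admissible partition. The balls of radius $s/4$ around the centers are disjoint. Let $Y_x$ count the edges at $x$ of cost at most $s/4$. By disjointness, at most $16\Delta n/s$ centers have $Y_x\ge s/(16\Delta)$. By~\eqref{eq:linear}, $\E Y_x\ge s/(8\Delta)$ for every vertex $x$ and large $n$. Chebyshev's inequality then gives $\pr(Y_x<s/(16\Delta))\le32\Delta/s$. Hence $\E N\le48\Delta n/s$, and the lemma follows.
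\end{proof}

\begin{lemma}
\label{lem:transfer}
Let Assumptions~\ref{as:deg} and~\ref{as:scale} hold. Let $\mathcal A$ be a deterministic set of pairs, and let $0<\theta\le2\theta_+$.
\begin{enumerate}
\item[(i)] If $\theta\sum_{e\in\mathcal A}w_e\pr(C(e)\le(1-\eps)\theta)=o(n\log n)$ for every fixed $\eps\in(0,1)$, then $\E|\mathcal A\cap(E^\theta\setminus E^{\mb})|=o(n\log n)$.
\item[(ii)] If $\sum_{e\in\mathcal A}w_e\pr(C(e)>(1+\eps)\theta)=o(\tau n)$ for every fixed $\eps\in(0,1)$, then $\E|\mathcal A\cap(E^{\mb}\setminus E^\theta)|=o(n\log n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Rescale so that $\tau=1$. By~\eqref{eq:linear}, the expected number of edges with $|c(e)-\theta|\le\eps\theta$ is at most $(2\Delta\eps+o(1))n\log n$. We set these edges aside and let $\eps\to0$ at the end.

(i) A remaining edge of $E^\theta\setminus E^{\mb}$ has $c(e)\le\theta$ and $D(e)\le(1-\eps)\theta$. These two events are independent, and $C(e)\le D(e)$. Their joint probability is thus at most $2\theta w_e\pr(C(e)\le(1-\eps)\theta)$. Summing over $\mathcal A$ gives $o(n\log n)$.

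(ii) A remaining edge of $E^{\mb}\setminus E^\theta$ has $D(e)\ge c(e)>(1+\eps)\theta$. For fixed $A$, Lemma~\ref{lem:tail} bounds the expected number of those with $c(e)>A\log n$ by $(c_2/A)n\log n$. The expected number of the others in $\mathcal A$ is at most
\[
 \sum_{e\in\mathcal A}H_e(A\log n)\,\pr\big(D(e)>(1+\eps)\theta\big)\le4A\log n\sum_{e\in\mathcal A}w_e\,\pr\big(C(e)>(1+\eps)\theta\big)=o(n\log n).
\]
Here we used $\pr(C(e)>t)=\pr(c(e)>t)\pr(D(e)>t)$ and $\pr(c(e)>(1+\eps)\theta)\ge1/2$. Letting $A\to\infty$ completes the proof.
\end{proof}

\end{document}
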